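# Riemann's function in the exact penalization of terminal constraints for the Euler–Bernoulli beam

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For an exactly controllable system, a terminal constraint can be replaced by a norm penalty once the penalty parameter passes a threshold. We ask how this threshold depends on the time horizon $T$. We answer the question for the hinged Euler–Bernoulli beam of unit length, with a bending moment at one end as $L^2$-control. The sharp threshold for the unit ball of initial states fails to be differentiable on a closed countable set. Outside this set it is locally of class $C^{1,1/2}$, and it has a second derivative if and only if $\pi T$ is a quotient of two odd integers. The cause is Riemann's function $\sum n^{-2}\sin(\pi n^2x)$, which also governs the optimal control. For every nonzero, sufficiently regular initial state, there is an open dense set of horizons in which the optimal control is nowhere differentiable in $(0,T)$ whenever $\pi T$ is irrational.

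KEY WORDS: exact penalization; terminal constraint; Euler–Bernoulli beam; method of moments; controllability constant; Riemann's function; nowhere differentiable control

## 1. INTRODUCTION

Gugat and Zuazua [1] proved that the norm-minimal null control of an exactly controllable system also minimizes
$$\tfrac12\|u\|_{L^2}^2+\gamma\|x(T)\|$$
when $\gamma>C_1^2\|x_0\|$. Here $C_1$ is the *exact controllability constant*. For a conservative system and the best choice of $C_1$, the factor $C_1^2$ cannot be lowered. We call it the *threshold* $\gamma_*(T)$.

In [1] the horizon is fixed, and the optimal value is studied as a function of $\gamma$. We ask the complementary question. *How regular are the threshold and the optimal value as functions of the horizon?*

For the string with Dirichlet control, the threshold is a step function. For the beam of [1, Section 2.5], which is controllable in every positive time, the answer is arithmetic.

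- Outside a closed countable set, $\gamma_*$ is continuously differentiable, and $\gamma_*''(T)$ exists exactly when $\pi T$ is a quotient of two odd integers. At the other points outside that set, $\gamma_*'$ has the pointwise Hölder exponent of Riemann's function at $\pi T$ (Theorem 3).
- The same holds for the optimal value of each nonzero, sufficiently regular initial state, outside a closed nowhere dense set of horizons that depends on the state (Theorem 3).
- Outside the latter set, the optimal control is nowhere differentiable in $(0,T)$ if $\pi T$ is irrational (Theorem 4). This applies even when the initial state is a single eigenmode.

Earlier work on the dependence of control costs on $T$ is mostly asymptotic. See [2–4] for small times and [5] for large times. Regularity of the minimum time function and its relation to minimum energy problems are studied in [6]. Revival times of the Schrödinger group play a special role in actuator design [7]. We know of no earlier determination of the exact regularity in $T$ of the controllability constant of a beam, plate or Schrödinger equation.

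As for the control, Ervedoza and Zuazua [8] showed that smooth data give smooth controls if a cut-off in time is built into the cost; see also [9]. They also noted that without the cut-off this can fail for the string. The cost in [1] has no cut-off. For the beam, we identify the resulting singular part of the control. This also shows how far the penalty norm can be weakened for regular data, a possibility discussed in [1, 10].

Riemann's function and its relatives are known to arise in dispersive evolutions with singular data [11, 12]. Here the data may be analytic, and the roughness is created by the optimization.

Our proofs use two classical ideas. A Gram matrix of exponentials satisfies a commutator identity of finite rank, which leads to differential equations in the length of the interval, as for integrable operators and Krein systems [13, 14]. Riemann's function is analyzed through the theta function and its transformation group [15–18]. We isolate the singular part of the coefficient in those differential equations, and we show that two translates of Riemann's function with amplitudes of different moduli cannot cancel at irrational points.

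### 1.1. A motivating example

Consider one oscillator, $z_{\pm}'=\pm iz_{\pm}-u$. Its controllability Gramian has the eigenvalues $T\pm\sin T$, so
$$\gamma_*(T)=\frac1{T-|\sin T|}.$$
This function is analytic except for corners where the eigenvalues cross, and every optimal control is a trigonometric polynomial. Any finite number of oscillators likewise gives a piecewise analytic threshold and analytic controls. Thus no modal truncation of the beam has the properties listed above.

### 1.2. Structure of the paper

Section 2 introduces a class of moment problems with growing spectral gaps. Section 3 gives formulas for the singular parts of the threshold and of the optimal value in this class. In particular, neither is of class $C^2$ on any interval, the optimal value being taken for a nonzero regular initial state. Section 4 treats the beam.

## 2. MOMENT PROBLEMS WITH GROWING GAPS

### 2.1. The control system

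Sequences are indexed by $\mathbb Z\setminus\{0\}$. Let $0<\lambda_1<\lambda_2<\cdots$ and $\lambda_{-n}=-\lambda_n$. Throughout the paper we assume that
$$\sigma_n:=\sum_{m\ne n}\frac1{|\lambda_m-\lambda_n|}\quad\text{satisfies}\quad\sum_n\sigma_n^2<\infty. \tag{1}$$
This implies $\sum|\lambda_n|^{-1}<\infty$. It holds if $\lambda_{n+1}-\lambda_n\ge cn^a$ with $c>0$ and $a>1/2$, since then $\sigma_n=O(|n|^{-a}\log(2|n|))$.

We call a sequence $b$ *real* if $b_{-n}=\overline{b_n}$. For real $b\in\ell^2$ and real-valued $u\in L^2(0,T)$, consider
$$z_n'=i\lambda_nz_n-u,\qquad z(0)=b. \tag{2}$$
Then $z_n(T)=e^{i\lambda_nT}(b-L_Tu)_n$, where $(L_Tu)_n=\int_0^Tu(t)e^{-i\lambda_nt}\,dt$. We write
$$\langle p,q\rangle=\sum_np_n\overline{q_n},\qquad e_t=(e^{-i\lambda_nt})_n,\qquad f_p(t)=\sum_np_ne^{i\lambda_nt},\qquad (Dp)_n=i\lambda_np_n.$$
Thus $L_T^*p=f_p$, and the Gramian $G_T=L_TL_T^*$ has the quadratic form $\int_0^T|f_p|^2dt$. We have $G_T=T+K_T$, where $K_T$ is the Hermitian matrix with zero diagonal and
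$$(K_T)_{nm}=\frac{e^{i(\lambda_m-\lambda_n)T}-1}{i(\lambda_m-\lambda_n)},\qquad m\neq n. \tag{3}$$

For a Hermitian matrix $K$, put $[K]^2=\sum_n(\sum_m|K_{nm}|)^2$. The number $[K]$ bounds the norm of $K$ from $\ell^\infty$ to $\ell^2$ and from $\ell^2$ to $\ell^1$. Let $P_N$ be the projection onto the indices $|n|\le N$, and let $K_T^N=P_NK_TP_N$. By (1) and dominated convergence,
$$[K_T]\le2\|\sigma\|_2,\qquad \lim_{N\to\infty}\,\sup_T\,[K_T-K^N_T]=0. \tag{4}$$
Hence $L_T$ is bounded, and $K_T$ is compact on $\ell^2$ and norm continuous in $T$.

The Gramian commutes with the conjugation $p\mapsto(\overline{p_{-n}})_n$. It also commutes with the unitary involution
$$(J_Tp)_n=e^{-i\lambda_nT}p_{-n},$$
because $f_{J_Tp}(t)=f_p(T-t)$. Both maps commute with $P_N$.

### 2.2. A commutator identity

**Lemma 1.** Let $d>0$, $p\in\ell^2$ and $b=(d+K_T)p$. Assume that $Db\in\ell^2$. Then $p\in\ell^1$, $Dp\in\ell^\infty$, and
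$$(d+K_T)Dp=Db+f_p(T)e_T-f_p(0)e_0. \tag{5}$$
In particular,
$$d\,Dp=f_p(T)e_T-f_p(0)e_0+\rho\quad\text{with }\rho\in\ell^2. \tag{6}$$

*Proof.* We have $b\in\ell^1$, so $p=(b-K_Tp)/d\in\ell^1$. Define $D_M$ like $D$, with $\lambda_n$ replaced by $\max(-M,\min(M,\lambda_n))$. This truncation does not increase differences. By (3), the entries of $K_TD_M-D_MK_T$ therefore have modulus at most $2$. So $q=D_Mp$ satisfies
$$d|q_n|\le\|Db\|_\infty+2\|p\|_1+2\sigma_n\|q\|_\infty.$$
For all but finitely many $n$ we have $2\sigma_n\le d/2$. For the other $n$ we use $|q_n|\le|\lambda_np_n|$. This bounds $\|q\|_\infty$ independently of $M$, so $Dp\in\ell^\infty$.

The matrix $K_TD-DK_T$ has the entries $e^{-i\lambda_nT}e^{i\lambda_mT}-1$. Applying it to $p$ gives (5), and all sums converge absolutely. Finally, $\rho=Db-K_TDp\in\ell^2$ by (4). □

Define
$$\mu(T)=\min\operatorname{spec}G_T,\qquad \kappa(T)=T-\mu(T),\qquad E_T=\ker(G_T-\mu(T)).$$

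**Lemma 2.** If $K_T\ne0$, then $\kappa(T)>0$, and $E_T$ is a finite-dimensional subspace of $\ell^1$ that contains a vector $p$ with $f_p(T)\neq0$. For all $T>0$ we have $\mu(T)>0$.

*Proof.* A nonzero Hermitian matrix with zero diagonal is not positive semidefinite. So $-\kappa(T)$ is a negative eigenvalue of the compact operator $K_T$. Its eigenspace $E_T$ is finite-dimensional, and it lies in $\ell^1$ by (4).

Suppose that $f_p(T)=0$ for all $p\in E_T$. Applying $J_T$ gives $f_p(0)=0$ as well. Lemma 1 with $d=\kappa(T)$ and $b=0$ then shows that $D$ maps $E_T$ into itself. Hence $E_T$ contains an eigenvector of $D$, that is, a coordinate vector. For this vector $|f_p|\equiv1$, a contradiction.

For $p\in E_T$ with $f_p(T)\neq0$, continuity of $f_p$ gives $\mu(T)\|p\|_2^2=\int_0^T|f_p|^2dt>0$. If $K_T=0$, then $\mu(T)=T$. □

### 2.3. Exact penalization

By Lemma 2, the problem
$$\mathbf{EC}:\quad\min\ \tfrac12\|u\|^2_{L^2(0,T)}\quad\text{subject to (2) and }z(T)=0$$
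has the unique solution $u_T=f_{p_T}$, where $p_T=G_T^{-1}b$. Its optimal value is $V(T)=\frac12\langle G_T^{-1}b,b\rangle$.

Let $\|\cdot\|_\circ$ be a continuous norm on $\ell^2$ that depends only on the moduli of the entries. Consider
$$\mathbf{EP}:\quad\min\ \tfrac12\|u\|^2_{L^2(0,T)}+\gamma\|z(T)\|_\circ\quad\text{subject to (2)}.$$
The penalization is *exact* if $u_T$ solves this strictly convex problem. We recall the standard multiplier criterion.

**Lemma 3.** The penalization is exact if and only if $|\langle p_T,z\rangle|\le\gamma\|z\|_\circ$ for all real $z\in\ell^2$.

*Proof.* Replacing $u_T$ by $u_T+v$ changes the objective function by
$$\langle p_T,L_Tv\rangle+\gamma\|L_Tv\|_\circ+\tfrac12\|v\|^2.$$
This gives sufficiency. For necessity, replace $v$ by $\pm\delta v$, let $\delta\downarrow0$, and use that $L_T$ is onto. □

For the $\ell^2$-norm the criterion reads $\gamma\ge\|G_T^{-1}b\|_2$. The smallest parameter that is exact for all $\|b\|_2\le1$ is therefore
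$$\gamma_*(T)=1/\mu(T). \tag{7}$$
This is $C_1^2$ for the best constant $C_1$ in [1, (5)].

## 3. DEPENDENCE ON THE TIME HORIZON

### 3.1. The singular part of the resolvent

Put $\eta_n=\sum_{m\ne n}(\lambda_m-\lambda_n)^{-1}$, so that $\eta_{-n}=-\eta_n$ and $|\eta_n|\le\sigma_n$. Define the continuous functions
$$R(t)=2\sum_{n\ge1}\frac{\sin\lambda_nt}{\lambda_n},\qquad S(t)=4\sum_{n\ge1}\eta_n\frac{\cos\lambda_nt}{\lambda_n}.$$
For a positive $C^1$-function $d$, let
$$\Psi_d(T)=\frac{R(T)}{d(T)}-\frac{S(T)}{d(T)^2}. \tag{8}$$

Formally, $dG_T/dT=\langle\cdot,e_T\rangle e_T$. Since $e_T\notin\ell^2$, we differentiate only the truncated problems, with $e^N_t=P_Ne_t$. The next lemma lets us pass to the limit.

**Lemma 4.** Let $I\subset(0,\infty)$ be a compact interval. Let $d_N$ and $d$ be positive functions with $d_N\to d$ in $C^1(I)$. Let $M_N:I\to\mathcal L(\ell^2)$ be continuous and uniformly convergent in norm. Then the functions
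$$k_N=\operatorname{Re}\big\langle\big(d_N^{-1}-d_N^{-2}K_T^N+K_T^NM_NK_T^N\big)e^N_T,\ e^N_0\big\rangle$$
have primitives $\psi_N$ that converge uniformly to a function $\psi$ with $\psi-\Psi_d\in C^1(I)$.

*Proof.* Define $\eta_n^N$, $R_N$ and $S_N$ by restricting all indices to $|n|,|m|\le N$. Since $|\eta_n^N|\le\sigma_n$ and $\eta_n^N\to\eta_n$, we have $R_N\to R$ and $S_N\to S$ uniformly. Moreover, $\langle e_T^N,e_0^N\rangle=R_N'(T)$, and
$$\langle K_T^Ne_T^N,e_0^N\rangle=\sum_{\substack{|n|,|m|\le N\\ n\ne m}}\frac{e^{-i\lambda_nT}-e^{-i\lambda_mT}}{i(\lambda_m-\lambda_n)}=\frac2i\sum_{|n|\le N}\eta_n^Ne^{-i\lambda_nT}=S_N'(T).$$
Consequently,
$$k_N=\Big(\frac{R_N}{d_N}-\frac{S_N}{d_N^2}\Big)'+\frac{R_Nd_N'}{d_N^2}-\frac{2S_Nd_N'}{d_N^3}+\operatorname{Re}\langle M_NK_T^Ne_T,K_T^Ne_0\rangle.$$
By (4), $K_T^Ne_T$ and $K_T^Ne_0$ converge in $\ell^2$, uniformly in $T$. So the last three terms are continuous and converge uniformly. Integration gives the assertion. □

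**Lemma 5.** The function $\Psi_d$ is not absolutely continuous on any interval.

*Proof.* Otherwise the distribution $R'-S'/d$, which differs from $d\,\Psi_d'$ by a continuous function, would be integrable on some interval. Take $\chi\in C^1_c$ of that interval with $\int\chi=1$, and test with $\chi(t)e^{-i\lambda_nt}$.

The series for $R$ and $S$ converge uniformly, so we may do this term by term. Integrate by parts once in each term whose frequency differs from $\lambda_n$. Then $R'$ contributes $1+O(\sigma_n)$, and $S'/d$ contributes $O(\sigma_n)$. As $n\to\infty$, this contradicts the Riemann–Lebesgue lemma. □

### 3.2. The threshold

Let $Z=\{T>0:\dim E_T\ge2\}$.

**Theorem 1.** Assume (1).

(a) The set $Z$ is countable and closed in $(0,\infty)$. The threshold $\gamma_*$ is not differentiable at any point of $Z$.

(b) On each component of $(0,\infty)\setminus Z$, the functions $\gamma_*$ and $\kappa$ are positive and of class $C^1$. There are a sign $\varepsilon\in\{-1,1\}$ and a $C^1$-function $g$ on this component such that
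$$\gamma_*'=-\exp\big(g-2\varepsilon\Psi_\kappa\big). \tag{9}$$

In particular, $\gamma_*$ is not of class $C^2$ on any interval.

*Proof.* (a) A simple isolated lowest eigenvalue stays simple under small perturbations, so $Z$ is closed. For a unit vector $p\in E_T\cap\ell^1$ and $h$ of either sign,
$$\mu(T+h)\le\int_0^{T+h}|f_p|^2dt=\mu(T)+h|f_p(T)|^2+o(|h|).$$
If $T\in Z$, one such vector has $f_p(T)=0$. Another has $|f_p(T)|^2=c>0$, by Lemma 2 or because $E_T=\ell^2$.

Use the first vector for $h>0$ and the second for $h<0$. For every $r\in(0,c)$, the function $t\mapsto\mu(t)-rt$ then has a strict local maximum at $T$. So $\mu$ is not differentiable at $T$. Since $r$ can be taken rational, and a function has only countably many strict local maxima, $Z$ is countable.

(b) Let $I$ be a compact interval in the component. Let $\Pi$ be the orthogonal projection onto the line $E_T$, and let $Q=(K_T+\kappa+\Pi)^{-1}-\Pi$ be the reduced resolvent. We have $J_T\Pi=\varepsilon\Pi$ with a sign $\varepsilon$. The sign is constant on the component, because $J_T$ is strongly continuous in $T$.

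By (4), for large $N$ the lowest eigenvalue $-\kappa_N$ of $K_T^N$ is simple and negative on $I$. The corresponding objects $\kappa_N,\Pi_N,Q_N$ are smooth in $T$ and converge uniformly to $\kappa,\Pi,Q$. Once $\|\Pi_N-\Pi\|<1$, we also have $J_T\Pi_N=\varepsilon\Pi_N$. Since $J_Te_0^N=e_T^N$, it follows that $\Pi_Ne_T^N=\varepsilon\Pi_Ne_0^N$.

Put $a_N=\langle\Pi_Ne_0^N,e_0^N\rangle$. By (4), uniformly on $I$,
$$a_N=\kappa_N^{-2}\|\Pi_NK_T^Ne_0\|_2^2\ \longrightarrow\ a:=\kappa^{-2}\|\Pi K_Te_0\|_2^2.$$
For a unit vector $p\in E_T$ we have $a=|f_p(0)|^2=|f_p(T)|^2$. So $a>0$ by Lemma 2.

The derivative of $K_T^N$ is $\dot K=\langle\cdot,e_T^N\rangle e_T^N-P_N$, and $P_N\Pi_N=\Pi_N$. The first-order perturbation formulas [19] are
$$-\kappa_N'=\operatorname{tr}(\Pi_N\dot K),\qquad \Pi_N'=-Q_N\dot K\Pi_N-\Pi_N\dot KQ_N.$$
They give
$$\kappa_N'=1-a_N,\qquad a_N'=-2\varepsilon a_N\operatorname{Re}\langle Q_Ne_T^N,e_0^N\rangle. \tag{10}$$
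By the first equation, $\kappa_N\to\kappa$ in $C^1(I)$ and $\mu'=a$.

Checking separately on the range and the kernel of $\Pi_N$, we find
$$Q_N=\kappa_N^{-1}-\kappa_N^{-2}K_T^N+K_T^N\big(\kappa_N^{-2}Q_N-2\kappa_N^{-3}\Pi_N\big)K_T^N.$$
Thus Lemma 4 applies with $d_N=\kappa_N$. By (10), $\log a_N+2\varepsilon\psi_N$ is constant on $I$. In the limit, $\log\mu'+2\varepsilon\Psi_\kappa\in C^1(I)$. Since $\gamma_*'=-\mu'/\mu^2$, this proves (9). The last assertion follows from Lemma 5. □

### 3.3. The optimal value

For $b\in\ell^1$ we have $p_T=(b-K_Tp_T)/T\in\ell^1$. So the optimal control is continuous, and we can define
$$\alpha(T)=u_T(0),\qquad\beta(T)=u_T(T).$$
Let $\Psi$ denote the function (8) with $d(T)=T$.

**Theorem 2.** Assume (1). Let $b\ne0$ be real with $Db\in\ell^1$.

(a) The optimal value is of class $C^1$, with $V'=-\beta^2/2$. The functions $A_\pm=(\alpha\pm\beta)e^{\pm\Psi}$ belong to $C^1(0,\infty)$.

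(b) The set $Z_b=\{T>0:\alpha\beta(\alpha^2-\beta^2)=0\}$ is closed and nowhere dense in $(0,\infty)$.

(c) We have $V'(T)=F(T,\Psi(T))$ with $F\in C^1$. Near each point outside $Z_b$, also $\Psi(T)=\widetilde F(T,V'(T))$ with $\widetilde F\in C^1$.

In particular, $V$ is not of class $C^2$ on any interval.

*Proof.* (a) Fix a compact interval $I\subset(0,\infty)$. Put $B_N=(T+K_T^N)^{-1}$ and $p^N=B_NP_Nb$. By (4), $B_N\to G_T^{-1}$ uniformly on $I$. Since $Tp^N=P_Nb-K_T^Np^N$, we get $p^N\to p_T$ in $\ell^1$, uniformly on $I$. Hence the truncated quantities $\alpha_N,\beta_N,V_N$ converge uniformly.

Differentiation gives $(p^N)'=-\beta_NB_Ne_T^N$ and $V_N'=-\beta_N^2/2$. So $V'=-\beta^2/2$. Up to this point we have used only $b\in\ell^1$.

Let $\tilde\beta$ and $\tilde\beta_N$ be defined like $\beta$ and $\beta_N$, for the real initial state $Db$. Put $k_N=\langle B_Ne_T^N,e_0^N\rangle$. This number is real, since both sequences are real. The truncated form of (5) is
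$$Dp^N=B_N\big(P_NDb+\beta_Ne_T^N-\alpha_Ne_0^N\big).$$
Therefore
$$\alpha_N'=-k_N\beta_N,\qquad \beta_N'=\langle (p^N)'+Dp^N,e_T^N\rangle=\tilde\beta_N-k_N\alpha_N.$$
In the second equation, the two terms containing $\langle B_Ne_T^N,e_T^N\rangle$, a quantity that diverges with $N$, have cancelled.

Lemma 4 applies with $d_N(T)=T$ and $M_N=T^{-2}B_N$. The two equations say that $(\alpha_N\pm\beta_N)e^{\pm\psi_N}$ has the derivative $\pm\tilde\beta_Ne^{\pm\psi_N}$. By uniform convergence,
$$\big((\alpha\pm\beta)e^{\pm\psi}\big)'=\pm\tilde\beta e^{\pm\psi}. \tag{11}$$
Since $\psi-\Psi\in C^1(I)$, this proves (a).

(b) It suffices to show that none of the continuous functions $\beta$, $\alpha\pm\beta$ and $\alpha$ vanishes on an interval.

Suppose that $\beta=0$ on $[T_1,T_2]$. Then $V(T_1)=V(T_2)$. By uniqueness, $u_{T_2}$ is the extension of $u_{T_1}$ by zero. Hence
$$\mu(T_2-T_1)\|p_{T_2}\|_2^2\le\int_{T_1}^{T_2}|u_{T_2}|^2dt=0,$$
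which contradicts $b\ne0$. The same argument applies to $\tilde\beta$. By (11), $\alpha\pm\beta$ cannot vanish on an interval either.

If $\alpha=0$ on an interval, pass to a subinterval where $\beta\neq0$. There $e^{2\Psi}=-A_+/A_-$ is of class $C^1$, contrary to Lemma 5.

(c) Take $F(T,s)=-\frac18\big(A_+(T)e^{-s}-A_-(T)e^{s}\big)^2$. Then $\partial_sF(T,\Psi(T))=\alpha\beta$, and the implicit function theorem gives $\widetilde F$. The last assertion follows from (b) and Lemma 5. □

## 4. THE EULER–BERNOULLI BEAM

### 4.1. The moment equations

Consider the system of [1, Section 2.5],
$$\begin{cases}y_{tt}+y_{xxxx}=0,&0<x<1,\\ y(t,0)=y(t,1)=y_{xx}(t,1)=0,\\ y_{xx}(t,0)=u(t).\end{cases} \tag{12}$$
The example in [1] is written with stronger norms. We use the state space $X_0=H_0^1\times H^{-1}$, in which (12) is well posed and exactly controllable with $L^2$-controls [20, Section 10.4].

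Write $y=\sum_{n\ge1}y_n(t)\sqrt2\sin n\pi x$. Then $y_n''+\pi^4n^4y_n=-\sqrt2\,\pi n\,u$. With
$$\lambda_n=\pi^2n|n|,\qquad z_n=\frac{y_{|n|}'+i\lambda_ny_{|n|}}{\sqrt2\,\pi|n|},$$
the system becomes (2), and $\|z\|_2^2=\|y\|^2_{H_0^1}+\|y_t\|^2_{H^{-1}}$. Condition (1) holds.

Let $X_s$ be the space of real sequences with $\|b\|_{X_s}^2=\sum|\pi n|^{2s}|b_n|^2<\infty$. It corresponds to $H^{1+s}\times H^{-1+s}$ with the hinged boundary conditions. If $b\in X_2$, then $Db\in\ell^2$. If $b\in X_3$, then $Db\in\ell^1$.

We have $K_T=0$ exactly when all the numbers $e^{i\lambda_nT}$ coincide. Since $2\pi^2$ and $3\pi^2$ occur as differences of frequencies, this means that $\pi T$ is an even integer.

For the beam,
$$R(t)=\frac2{\pi^2}\,\mathcal R(\pi t),\qquad\text{where}\quad\mathcal R(x)=\sum_{n\ge1}\frac{\sin\pi n^2x}{n^2}$$
is Riemann's function. For a continuous function $F$, define the pointwise Hölder exponent, truncated at $1$, by
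$$H_F(t)=\sup\{\nu\in[0,1]:F(t+h)-F(t)=O(|h|^\nu)\text{ as }h\to0\}.$$
Let $\mathcal O$ be the set of quotients of two odd integers. We use the following results of Hardy, Gerver, Duistermaat and Jaffard [15–18]; see also [21].

- The function $\mathcal R$ is Hölder continuous of order $1/2$, and it is differentiable at every point of $\mathcal O$.
- For $x\notin\mathcal O$ we have $1/2\le H_{\mathcal R}(x)\le3/4$. The value is $1/2$ if $x$ is rational, and it is $3/4$ for almost every $x$.
- For $\nu\in[1/2,3/4]$, the set $\{H_{\mathcal R}=\nu\}$ has Hausdorff dimension $4\nu-2$.

### 4.2. The threshold and the optimal value

**Theorem 3.** Consider the beam (12).

(a) The threshold $\gamma_*$ is differentiable exactly outside the closed countable set $Z$. There it is locally of class $C^{1,1/2}$. For $T\notin Z$,
$$\gamma_*''(T)\ \text{exists}\iff\pi T\in\mathcal O,$$
and $H_{\gamma_*'}(T)=H_{\mathcal R}(\pi T)$. For $\nu\in[1/2,3/4]$, the set where $\gamma_*'$ has exponent $\nu$ has Hausdorff dimension $4\nu-2$.

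(b) Let $b\in X_3\setminus\{0\}$. Then $V$ is locally of class $C^{1,1/2}$ on $(0,\infty)$, and $V''(T)$ exists whenever $\pi T\in\mathcal O$. If $T\notin Z_b$ and $\pi T\notin\mathcal O$, then $V''(T)$ does not exist, and $H_{V'}(T)=H_{\mathcal R}(\pi T)$.

*Proof.* We first examine $S$. For $n\ge1$,
$$\pi^2\eta_n=\sum_{m\ge1,\,m\ne n}\frac1{m^2-n^2}-\sum_{m\ge1}\frac1{m^2+n^2}=\frac5{4n^2}-\frac{\pi\coth\pi n}{2n}.$$
So $S+2\pi^{-3}\operatorname{Re}\Sigma$ is of class $C^1$, where $\Sigma(t)=\sum_{n\ge1}n^{-3}e^{i\pi^2n^2t}$. Splitting this sum at $n=|h|^{-1/2}$ gives $S(T+h)-S(T)=O(|h|\log(1/|h|))$. Hence, locally uniformly in $T$,
$$\Psi_d(T+h)-\Psi_d(T)=\frac{R(T+h)-R(T)}{d(T)}+O\big(|h|\log(1/|h|)\big). \tag{13}$$

Now let $\pi T=j/q$ with $j$ and $q$ odd and positive. The numbers $c_n=e^{i\pi n^2j/q}$ satisfy $c_{n+q}=-c_n$, so their partial sums are bounded. With $\phi(x)=(e^{ix}-1)/x$, we have
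$$\frac{\Sigma(T+h)-\Sigma(T)}h=\pi^2\sum_{n\ge1}c_n\,\frac{\phi(\pi^2n^2h)}n.$$
Since $|\phi|\le1$ and $|x\phi'(x)|\le2$, consecutive values of $\phi(\pi^2n^2h)/n$ differ by at most $5/n^2$, uniformly in $h$. After summation by parts, dominated convergence shows that the difference quotient has a limit. Thus $S$ is differentiable at $T$.

It follows that $\Psi_d$ is differentiable wherever $\pi T\in\mathcal O$. By (13), it is locally Hölder continuous of order $1/2$, and $H_{\Psi_d}(T)=H_{\mathcal R}(\pi T)\le3/4$ at all other points. Formula (9) transfers these properties to $\gamma_*'$, and Theorem 2(c) transfers them to $V'$. Removing the countable set $Z$ does not change Hausdorff dimensions. □

*Remark 1.* A function of bounded variation is differentiable almost everywhere. So in the setting of Theorem 3, neither $\gamma_*$ nor $V$ is convex, semiconcave, or a difference of convex functions on any interval.

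### 4.3. The optimal control

We now fix $T$. We need a rigidity property of the function
$$\Phi(z)=(\operatorname{Im}z)^{1/4}|\theta(z)|,\qquad\theta(z)=\sum_{n\in\mathbb Z}e^{i\pi n^2z},$$
on the upper half-plane $\mathbb H$.

The following facts are classical [22]. The function $\theta$ has no zeros. The function $\Phi$ is invariant under the group $\Gamma$ generated by $z\mapsto z+2$ and $z\mapsto-1/z$, which has index three in $PSL_2(\mathbb Z)$. For $g\in PSL_2(\mathbb Z)$ we have $\Phi(gz)=(\operatorname{Im}z)^{1/4}|\theta_j(z)|$ with one of the Jacobi functions $\theta_2,\theta_3,\theta_4$. Each of $\theta_3$, $\theta_4$ and $\frac12e^{-i\pi z/4}\theta_2$ is a power series in $e^{i\pi z}$ with constant term $1$.

**Lemma 6.** Let $x,x'\in\mathbb R$, not both rational, and let $c,c'>0$. Assume that
$$\lim_{y\downarrow0}\big(c\,\Phi(x+yz)-c'\,\Phi(x'+yz)\big)=0\quad\text{for every }z\in\mathbb H. \tag{14}$$
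Then $c=c'$.

*Proof.* Let $Y(z)=\max\{\operatorname{Im}gz:g\in PSL_2(\mathbb Z)\}$. The sublevel sets of $Y$ are compact modulo $\Gamma$. The expansions above show that $|\log\Phi(z)|\to\infty$ as $Y(z)\to\infty$.

They also show that the derivative of $\log(y^{1/4}|\theta_j|)$ with respect to $y=\operatorname{Im}z$ is $\frac1{4y}$ or $\frac1{4y}-\frac\pi4$, up to $O(e^{-\pi y})$. So $\Phi$ has no critical points where $Y$ is large. On the other hand, $i$ is a critical point, because $z\mapsto-1/z$ fixes it with derivative $-1$. The supremum $m$ of the critical values of $\Phi$ therefore satisfies $0<m<\infty$.

By symmetry, assume that $x$ is irrational. The components of $\{Y>1\}$ are the half-plane $\operatorname{Im}z>1$ and the Ford discs, which touch $\mathbb R$ at rational points. None of them contains a vertical segment that ends at $x$. So there are $y_k\downarrow0$ with $Y(x+iy_k)\le1$. By (14) with $z=i$, the sequence $\log\Phi(x'+iy_k)$ is bounded. Hence $Y(x'+iy_k)$ is bounded too.

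Regard $g_k(z)=x+y_kz$ and $g_k'(z)=x'+y_kz$ as elements of $PSL_2(\mathbb R)$. The map $g\mapsto g(i)$ is proper. So there are $\tau_k,\tau_k'\in\Gamma$ such that, along a subsequence, $\tau_kg_k\to g$ and $\tau_k'g_k'\to g'$ in $PSL_2(\mathbb R)$. Now (14) gives
$$c\,\Phi\circ g=c'\,\Phi\circ g'.$$
Composition with a diffeomorphism preserves critical values. Thus $cm=c'm$. □

**Theorem 4.** Consider the beam (12), with $T>0$ and $b\in X_2$.

(a) With $\alpha=u_T(0)$ and $\beta=u_T(T)$, the optimal control is
$$u_T(t)=-\frac2{\pi^2T}\Big(\alpha\,\mathcal R(\pi t)+\beta\,\mathcal R(\pi(T-t))\Big)+r(t), \tag{15}$$
where $r\in H^1(0,T)$ and $r(t+h)-r(t)=o(|h|^{3/4})$ uniformly in $t$.

(b) Assume that
$$\alpha\beta(\alpha^2-\beta^2)\ne0. \tag{16}$$
If $t\in(0,T)$ and the numbers $\pi t$ and $\pi T$ are not both rational, then
$$\limsup_{h\to0}|h|^{-3/4}|u_T(t+h)-u_T(t)|>0.$$
In particular, if $\pi T$ is irrational, then $u_T$ is nowhere differentiable in $(0,T)$.

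(c) For fixed $b\in X_3\setminus\{0\}$, condition (16) holds on an open dense set of horizons. For fixed $T$ with $\pi T\notin2\mathbb N$, it holds for all $b$ outside four closed hyperplanes of $X_2$.

*Proof.* (a) By (6) with $d=T$,
$$(p_T)_n=\frac{\beta e^{-i\lambda_nT}-\alpha+\rho_n}{iT\lambda_n},\qquad\rho\in\ell^2. \tag{17}$$
Since $R(t)=\sum_ne^{i\lambda_nt}/(i\lambda_n)$ is odd, this gives (15) with $r(t)=\sum_n\rho_ne^{i\lambda_nt}/(iT\lambda_n)\in H^1(0,T)$. For every $N$, the Cauchy–Schwarz inequality yields
$$T|r(t+h)-r(t)|\le\sum_n|\rho_n|\min\Big(|h|,\frac2{|\lambda_n|}\Big)\le|h|\sum_{|n|\le N}|\rho_n|+C|h|^{3/4}\Big(\sum_{|n|>N}|\rho_n|^2\Big)^{1/2},$$
with an absolute constant $C$. This proves (a).

(b) Suppose that the upper limit is zero. By (a), the bounded function $W(s)=\alpha R(s)-\beta R(s-T)$ satisfies $W(t+h)-W(t)=o(|h|^{3/4})$. Put $x=\pi t$ and $x'=\pi(t-T)$. For $w\in\mathbb H$, termwise integration by residues gives
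$$\frac1{\pi i}\int_{\mathbb R}\frac{W(t+h)-W(t)}{(h-w)^2}\,dh=\alpha\,\theta(x+\pi w)-\beta\,\theta(x'+\pi w)-\alpha+\beta.$$
Take $w=yz/\pi$ with fixed $z\in\mathbb H$, and substitute $h=ys/\pi$. By dominated convergence, the integral is $o(y^{-1/4})$ as $y\downarrow0$. So (14) holds with $c=|\alpha|$ and $c'=|\beta|$. Lemma 6 gives $|\alpha|=|\beta|$, contrary to (16).

(c) The first claim is Theorem 2(b). For the second, note that $G_T$ and $G_T^{-1}=(1-K_TG_T^{-1})/T$ are bounded on $\ell^1$. So $\alpha$ and $\beta$ are continuous linear functionals of $b\in\ell^1$.

Suppose that a nontrivial real combination $c\alpha+c'\beta$ vanishes on $X_2$. By density it vanishes for all real $b\in\ell^1$. Hence $cf_p(0)+c'f_p(T)=0$ for all real $p\in\ell^1$. This forces $c+c'e^{i\lambda_nT}=0$ for all $n$, so $\pi T\in2\mathbb N$. Otherwise $\alpha$ and $\beta$ are linearly independent, and (16) fails exactly on the kernels of $\alpha$, $\beta$ and $\alpha\pm\beta$. □

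*Example 1.* Let $y(0,x)=0$ and $y_t(0,x)=\sin\pi x$. Then $f_b(t)=\pi^{-1}\cos\pi^2t$. By (4), $\|Tp_T-b\|_1=O(1/T)$ as $T\to\infty$. Hence
$$(\pi T)^4\alpha\beta(\alpha^2-\beta^2)=\cos(\pi^2T)\sin^2(\pi^2T)+O(1/T).$$
So there is a constant $C$ such that the optimal control is nowhere differentiable whenever $\pi T$ is irrational and $T|\cos(\pi^2T)|\sin^2(\pi^2T)>C$.

*Remark 2.* A parameter below the exactness threshold leads to the same structure. Take the $X_0$-norm as penalty, and let $0<\gamma<\|p_T\|_2$. Choose $\delta>0$ such that $p=(G_T+\delta)^{-1}b$ has norm $\gamma$. Then $b-L_Tf_p=\delta p$, so $f_p$ satisfies the optimality condition of **EP**. By Lemma 1 with $d=T+\delta$, parts (a) and (b) of Theorem 4 hold for this control. One uses its own end values and the prefactor $2/(\pi^2(T+\delta))$.

### 4.4. Penalization by weaker norms

Formula (17) also decides which weaker penalties are exact. This includes the weighted $\ell^\infty$-penalties of [1, Section 3.4] with power weights.

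**Corollary 1.** Let $\pi T\notin2\mathbb N$ and $s\ge0$. Let $b\in X_2$ lie outside the subspace $\{\alpha=\beta=0\}$, which has codimension two. The penalty $\gamma\|z(T)\|_{X_{-s}}$ is exact for large $\gamma$ if and only if $s<3/2$. The penalty $\gamma\sup_n|n|^{-s}|z_n(T)|$ is exact for large $\gamma$ if and only if $s<1$.

*Proof.* Put $c_n=\beta e^{-i\lambda_nT}-\alpha$ and $\zeta=e^{i\pi^2T}\neq1$. We claim that
$$\liminf_{n\to\infty}\,(|c_n|+|c_{n+1}|+|c_{n+2}|)>0.$$
Otherwise $|\alpha|=|\beta|\ne0$, and both $\zeta^{2n+1}$ and $\zeta^{2n+3}$ tend to $1$ along a subsequence. This gives $\zeta^2=1$ and then $\zeta=1$, a contradiction.

By Lemma 3, the two penalties are exact for large $\gamma$ if and only if $\sum|n|^{2s}|(p_T)_n|^2$ and $\sum|n|^s|(p_T)_n|$, respectively, are finite. By monotonicity it suffices to consider $s\le3/2$ in the first case and $s\le1$ in the second. In these ranges the contribution of $\rho$ in (17) is finite. The remaining sums are $\sum|n|^{2s-4}|c_n|^2$ and $\sum|n|^{s-2}|c_n|$. By the claim and the boundedness of $c_n$, they converge exactly for $s<3/2$ and $s<1$, respectively. □

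## 5. CONCLUSION

For moment problems that satisfy (1), the derivative of the penalty threshold is, outside a closed countable set, an explicit singular factor times a nonvanishing $C^1$-function. For the hinged beam, the leading singular term is Riemann's function. This determines where the threshold has a second derivative. It also makes the optimal control nowhere differentiable for generic regular data when $\pi T$ is irrational.

We have not determined whether $Z$ contains points with $\pi T\notin2\mathbb N$, or whether the nowhere dense sets $Z_b$ always have measure zero. Plates are not covered by (1) and would require a different argument.
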